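# Locking and Convergence Time of Belief Propagation for Integral Network Flow with Strongly Convex Costs

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

Belief propagation (BP) is a local message-passing method that is exact on trees and, for a few optimization problems, on graphs with cycles as well. In [1], BP is shown to find the maximum weight matching of a bipartite graph when that matching is unique. The corresponding result for minimum-cost flow, with linear or piecewise-linear convex costs, is proved in [2]. Xu and Lu [3] treat integral flows with convex costs and a unique optimum, and give the bound \((\lfloor L/2\delta\rfloor+1)n\) on the number of iterations. Here \(L\) is the largest path cost and \(\delta\) the smallest cycle cost in the optimal residual network. Lower bounds are known for linear costs: the bound of [1] is tight up to a factor of four [4], and the expected number of iterations can be infinite under random weights [5]. For real-valued flows with quadratic costs and no capacities, [6] expresses the error of BP through random walks. On regular graphs with equal weights, it bounds the error by the mixing of the non-backtracking walk.

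In this paper we ask how far the bound of [3] can be improved when the costs are strongly convex. In that setting \(L\) grows with the volume of traffic, while \(\delta\) records how nearly two integral flows tie. The question is whether \(L\) and \(1/\delta\) must multiply. The main danger is *locking*: BP may settle quickly on a wrong integral flow, with a margin of order \(L\) that then shrinks by only \(O(\delta)\) per iteration.

**Contributions:** We consider costs whose second differences lie in \([1,\kappa]\), on connected graphs of minimum degree at least two, with a unique optimum. A graph is *periodic* if the lengths of its closed non-backtracking walks have a common divisor larger than one, as in a bipartite graph.

We first exhibit two obstructions, both with costs of the form \(x^2/2\) plus a linear term. On every periodic graph and for \(\delta\le1/2\), the worst case is \((1+o(1))\,\omega L/2\delta\) iterations as \(L\to\infty\), where \(\omega\) is the length of a longest cycle. Thus even the leading constant of [3] is optimal on Hamiltonian bipartite graphs. Moreover, adding one unused vertex to any graph can lock BP on a wrong feasible flow for \(\Omega(\omega L/\delta)\) iterations.

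We then show that an exponential improvement holds when both obstructions are excluded. If the graph is aperiodic and the optimum is at distance at least \(D\ge C\) from all capacity bounds, BP is exact after
\[
C\big(\log(2+L)+L/D+1/\delta\big)
\]
iterations. The constant \(C\) depends only on the graph and \(\kappa\). For quadratic costs it is polynomial in \(\kappa\) and the size of the graph. Examples show that none of the three terms can be dropped. The key step runs BP backwards in time to prove that a locked state cannot be reached. To our knowledge, this is the first bound for BP on integral flows in which \(L\) and \(1/\delta\) do not multiply.

## II. MODEL AND BP ALGORITHM

Let \(G=(V,E)\) be a directed graph with \(n\) vertices, \(m\) edges and no loops. Parallel and opposite edges are allowed. Degrees, cycles and connectivity of \(G\) refer to the underlying undirected graph. All our graphs are connected and have minimum degree at least two. Let \(\Delta\) be the maximum degree and \(\omega\) the length of a longest cycle. The problem is
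\[
\min\sum_{e}c_e(x_e)\quad\text{s.t.}\quad \sum_{e\text{ out of }v}x_e-\sum_{e\text{ into }v}x_e=d_v,\qquad x_e\in\{0,\dots,u_e\}.
\]
We assume that it has a unique optimum \(x^*\) and that, for an integer \(\kappa\),
\[
1\le c_e(x+1)-2c_e(x)+c_e(x-1)\le\kappa\qquad(0<x<u_e).
\]
The costs are *quadratic* if this second difference is a constant \(r_e\) on each edge, and *unit quadratic* if every \(r_e=1\).

Each edge \(e\) gives an *arc* \(a\) in its own direction and a reverse arc \(\bar a\). For any arc \(a\), write \(a^-\) and \(a^+\) for its tail and head. We write \(b\prec a\), and call \(b\) a predecessor of \(a\), if \(b^+=a^-\) and \(b\ne\bar a\). A *walk* of length \(k\) is a sequence \(a_0\prec\dots\prec a_k\).

We measure flows relative to \(x^*\), which only relabels the entries of the messages. For the arc \(a\) in the direction of \(e\), put
\[
c_a(x)=c_{\bar a}(-x)=c_e(x_e^*+x),\qquad u_a=u_e-x_e^*,\qquad u_{\bar a}=x_e^*.
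\]
The flow on any arc \(a\) ranges over \(I_a=\{-u_{\bar a},\dots,u_a\}\). In min-sum form, the algorithm of [3] is as follows.

1. Set \(\mu_a^0(x)=0\) for \(x\in I_a\). All messages are \(+\infty\) outside \(I_a\).
2. For \(t\ge0\), set
\[
\mu_a^{t+1}(x)=c_a(x)+\min\Big\{\sum_{b\prec a}\mu_b^t(x_b):\sum_{b\prec a}x_b=x\Big\}.
\]
3. At iteration \(t\ge1\), form the belief \(\beta_a^t(x)=\mu_a^t(x)+\mu_{\bar a}^t(-x)-c_a(x)\) on each edge and return a minimizer.

The *convergence time* \(T\) is the first iteration from which every belief always has \(0\) as its only minimizer. In our lower bounds \(0\) is not a minimizer at all, so tie-breaking plays no role.

## III. CONVERGENCE TIME

### A. Residual Network and Slopes

The residual network consists of the arcs with \(u_a\ge1\), with costs \(c_a(1)-c_a(0)\). As in [3], \(L\) is the largest cost of a simple directed path in it, and \(\delta>0\) is the smallest cost of a directed cycle. The *slack* of an edge is \(\min(u_a,u_{\bar a})\), and \(D\) is the smallest slack.

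Given *prices* \((s_v)_{v\in V}\), define
\[
\gamma_a(x)=c_a(x+1)-c_a(x)+s_{a^+}-s_{a^-},
\]
with \(\gamma_a(x)=+\infty\) for \(x\ge u_a\) and \(\gamma_a(x)=-\infty\) for \(x<-u_{\bar a}\). Then \(\gamma_{\bar a}(x)=-\gamma_a(-x-1)\). We always use prices with some *margin* \(\epsilon>0\), meaning that \(\gamma_a(0)\ge\epsilon\) for every arc. Then also \(\gamma_a(-1)\le-\epsilon\), and hence
\[
|\gamma_a(x)|\le\kappa k\qquad\text{whenever }-k\le x<k\le D. \tag{1}
\]

Put \(M_a^t(x)=\mu_a^t(x)+s_{a^+}x\). By induction this function is convex, and it is finite on an interval containing \(0\). Its *slopes* are \(\sigma_a^t(x)=M_a^t(x+1)-M_a^t(x)\), extended by \(-\infty\) on the left and \(+\infty\) on the right. At time \(0\), all finite slopes on \(a\) equal \(s_{a^+}\).

Let \(\rho_a^t\) be the slopes of the infimal convolution of the functions \(M_b^t\), \(b\prec a\). Its finite values are obtained by merging their sorted lists of finite slopes (see [2, Section 4.1]). The update becomes
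\[
\sigma_a^{t+1}(x)=\rho_a^t(x)+\gamma_a(x). \tag{2}
\]

Let \(F_a^t(p)\) be the smallest minimizer of \(M_a^t(x)-px\), and let \(S_a^t=\sum_{b\prec a}F_b^t\). Both are nondecreasing in \(p\). We have \(F_a^t(p)\le x\) if and only if \(\sigma_a^t(x)\ge p\), and likewise for \(S\) and \(\rho\). Therefore, whenever \(\gamma_a(x)\) is finite,
\[
F_a^{t+1}(p)\le x\iff S_a^t(p-\gamma_a(x))\le x. \tag{3}
\]
The definitions also give
\[
\rho_a^t(0)\ge\min_{b\prec a}\sigma_b^t(0),\qquad \rho_a^t(-1)\le\max_{b\prec a}\sigma_b^t(-1), \tag{4}
\]
\[
\beta_a^t(x+1)-\beta_a^t(x)=\rho_a^{t-1}(x)-\rho_{\bar a}^{t-1}(-x-1)+\gamma_a(x). \tag{5}
\]

Define
\[
\ell^t=\min_a\sigma_a^t(0),\qquad h^t=\max_a\sigma_a^t(-1),\qquad W^t=h^t-\ell^t.
\]
Negating all flows and prices replaces \(\sigma(x)\) by \(-\sigma(-x-1)\) and exchanges \(\ell\) with \(-h\). We call this the *mirror symmetry*. The next lemma is the convergence argument of [2], [3], written in terms of slopes.

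**Lemma 1:** For every \(t\), we have \(\ell^{t+1}\ge\ell^t+\epsilon\), \(h^{t+1}\le h^t-\epsilon\), and
\[
T\le t+2+\max(W^t,0)/2\epsilon.
\]
If \(D\ge1\), there are prices with \(\epsilon=\delta/\omega\) and \(W^0\le L\). In particular, \(T\le2+\omega L/2\delta\).

*Proof:* The first two inequalities follow from (2) and (4). If \(W^{t-1}\le0\), then (5) is positive at \(x=0\) for every arc, so \(0\) is the only minimizer of every belief at time \(t\). This gives the bound on \(T\).

Subtracting \(\delta/\omega\) from every residual cost creates no negative cycle, so shortest-path potentials give prices with that margin. Summing \(\gamma_a(0)\ge0\) along a simple path from \(v\) to \(v'\) gives \(s_v-s_{v'}\le L\). ∎

**Lemma 2:** Suppose that \(F_b^t(p)=y_b\) for all arcs \(b\) and all \(p\) in a nonempty interval \((p_1,p_2]\). Let \(y'_a\) be the point of \(I_a\) nearest to \(\sum_{b\prec a}y_b\). Then \(F_a^{t+1}(p)=y'_a\) whenever
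\[
p_1+\gamma_a(y'_a-1)<p\le p_2+\gamma_a(y'_a).
\]

*Proof:* Unless \(y'_a=u_a\), we have \(\rho_a^t(y'_a)\ge p_2\). Unless \(y'_a=-u_{\bar a}\), we have \(\rho_a^t(y'_a-1)\le p_1\). Now apply (2). ∎

### B. Main Theorems and the Period

The *period* \(q\) of \(G\) is the greatest common divisor of the lengths of its closed walks. We call \(G\) periodic if \(q\ge2\) and aperiodic otherwise. Unless \(G\) is a single cycle, the relation \(\prec\) is strongly connected [7]. Hence, if \(G\) is aperiodic, there is \(\tau\le4m^2\) such that every arc is joined to every arc by a walk of length exactly \(\tau\). This is Wielandt's bound for primitive matrices [8, Section 8.5].

**Theorem 1:** Fix \(0<\delta\le1/2\).

(a) On every periodic graph there are unit quadratic instances with this \(\delta\), arbitrarily large \(L\), and any prescribed \(D\ge1\), for which
\[
T\ge\frac{\omega(L-n)}{2\delta}-1.
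\]

(b) Let \(H\) be any graph, with maximum degree \(\Delta_H\) and longest cycle length \(\omega_H\). Add a vertex \(o\), an edge from each vertex of \(H\) to \(o\), and one edge from \(o\) to \(H\). The resulting graph has unit quadratic instances with this \(\delta\) and arbitrarily large \(L\) such that:

- the new edges carry no optimal flow, and every edge of \(H\) has slack at least \(L/(50\Delta_H)\);
- BP returns the same feasible, non-optimal flow at every iteration \(4\le t\le\omega_HL/(9\delta)\).

**Theorem 2:** Let \(G\) be aperiodic. There is \(C=C(G,\kappa)\) such that every instance on \(G\) with \(D\ge C\) satisfies
\[
T\le C\Big(\log(2+L)+\frac LD+\frac1\delta\Big).
\]
For quadratic costs one can take \(C=\mathrm{poly}(m,\kappa)\). In general one can take \(C=\mathrm{poly}(m,\kappa)(2\kappa\Delta)^\tau\).

For example, integer-valued quadratic costs have \(\delta\ge1\). If \(G\) is aperiodic and \(D\ge\max(C,L)\), they need only \(\mathrm{poly}(m,\kappa)\log(2+L)\) iterations.

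**Theorem 3:** There are unit quadratic instances of each of the following kinds.

(a) On every graph, for every \(0<\delta\le1/2\) and \(D\ge1\): \(L\le n\) and \(T\ge\omega/(4\delta)-1\).

(b) On two copies of \(K_4\) joined by an edge, for every \(D\ge1\): \(\delta=1\), \(L\) is arbitrarily large, and \(T\ge(L-4)/(2D)\).

(c) On every fixed regular graph of degree at least three: \(\delta=1\), \(L\) is arbitrarily large, \(D\ge L\), and \(T=\Omega(\log L)\).

### C. Proof of the Lower Bounds

We specify an instance by its capacities \(u_a\), prices \(s_v\) and functions \(\gamma_a\). These determine \(x^*\), the demands, and the costs up to constants. A positive margin makes \(x^*\) the unique optimum.

As in [4], [5], we plant a cycle that nearly ties. Let \(Z=v_0v_1\cdots v_{\omega-1}\) be a longest cycle, with indices modulo \(\omega\). Let \(\chi_a\) be \(1\) on its forward arcs, \(-1\) on their reverses, and \(0\) elsewhere. Then \(\sum_{b\prec a}\chi_b=\chi_a\). Put \(\epsilon=\delta/\omega\) and, on the finite range of each arc,
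\[
\gamma_a(x)=x+\tfrac12-\big(\tfrac12-\epsilon\big)\chi_a. \tag{6}
\]
Thus \(\gamma_a(0)=\epsilon\) on the forward arcs of \(Z\), and \(\gamma_a(0)\in[1/2,1]\) on all other residual arcs. The cheapest residual cycle costs exactly \(\delta\).

*Proof of Theorems 1(a) and 3(a):* Use (6) with all \(u_a=D\). Put \(s_v=0\) on a set \(V_0\) and \(s_v=K\) elsewhere. Both values will occur, so \(K\le L\le K+n-1\).

For Theorem 3(a), take \(V_0=\{v_0\}\) and \(K=1/2\).

For Theorem 1(a), \(K\) is arbitrary and \(V_0\) comes from a phase function. There is a map \(\phi\) from arcs to \(\mathbb Z_q\) with
\[
\phi(a)=\phi(b)+1\ \text{ for }b\prec a,\qquad \phi(a)+\phi(\bar a)=1.
\]
If \(G\) is a cycle, give the forward and backward arcs into \(v_i\) the phases \(i\) and \(-i\). Otherwise, strong connectivity gives a map with the first property, unique up to a constant. The map \(-\phi(\bar a)\) has that property too, so \(\phi(a)+\phi(\bar a)\) is constant. All arcs into a vertex of degree at least three have the same phase, and normalizing this phase to \(0\) makes the constant \(1\).

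Distinct arcs \(b,b'\) with the same head satisfy \(\phi(b')=-\phi(b)\). So if one arc into a vertex has phase \(0\), they all do. Let \(V_0\) be the set of such vertices, and index \(Z\) so that \(v_i\in V_0\) exactly when \(q\mid i\).

In both constructions, one of any two consecutive values of \(t\) has \(v_{2t-1}\notin V_0\). Fix such a \(t\), and let \(a_i\) be the forward arc of \(Z\) into \(v_i\). We claim that
\[
\sigma_b^i(-1)\le0\qquad\text{for every }b\prec a_{i+1},\ b\ne a_i. \tag{7}
\]
In the periodic construction, messages with different values of \(\phi(b)-i\) never interact. Those with value \(0\) start with all finite slopes equal to \(0\), so (7) follows from (2) and (4). In the other construction, (7) holds at \(i=0\) because \(b^+=v_0\). For \(i\ge1\), the arc \(b\) lies off \(Z\), so \(\sigma_b^i(-1)\le h^{i-1}-1/2\le0\).

Suppose that \(\sigma_{a_i}^i(0)\le i\epsilon\), as holds for \(i=0\). By (7), \(S_{a_{i+1}}^i(p)\ge1\) for all \(p>i\epsilon\). Hence \(\rho_{a_{i+1}}^i(0)\le i\epsilon\) and \(\sigma_{a_{i+1}}^{i+1}(0)\le(i+1)\epsilon\). By induction, \(\rho_{a_t}^{t-1}(0)\le(t-1)\epsilon\).

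The backward walk of length \(t\) along \(Z\) that ends in \(\bar a_t\) starts with an arc into \(v_{2t-1}\), whose price is \(K\). Its side arcs satisfy \(\sigma_b^i(0)\ge K\), for the same reasons as in (7). The mirror argument gives \(\rho_{\bar a_t}^{t-1}(-1)\ge K-(t-1)\epsilon\). By (5),
\[
\beta_{a_t}^t(1)-\beta_{a_t}^t(0)\le(2t-1)\epsilon-K,
\]
which is negative for \(t\le K/2\epsilon\). Thus \(T\ge\omega K/(2\delta)-1\), which proves both statements. ∎

*Proof of Theorem 1(b):* In this proof \(\Delta\), \(\omega\) and \(Z\) refer to \(H\). Take an integer \(U\ge|V(H)|\), and put \(K=12\Delta U\) and \(U_v=(\deg_Hv-1)U\). Let \(e_v\) be the new edge from \(v\) to \(o\), and \(f\) the new edge leaving \(o\). Set
\[
u_a=U+\chi_a\ \text{ on }H,\qquad u_{e_v}=U_v,\qquad u_f=\Delta U,\qquad u_{\bar e_v}=u_{\bar f}=0.
\]
Let \(s_o=K\) and \(s_v=0\) on \(H\). Use (6), except that \(K\) is added to \(\gamma_f\) and subtracted from \(\gamma_{\bar f}\). Then \(2K\le L\le25\Delta U\), and the slack on \(H\) is at least \(U-1\ge L/(50\Delta)\).

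We have \(\ell^t\ge0\) and \(h^t\le K\) for all \(t\). So \(F_f^t=F_{\bar f}^t=0\) on \((0,K]\) for \(t\ge1\). On all other arcs, the finite values of \(\gamma\) are at most \(\Delta U\) in absolute value. Lemma 2 gives the following values of \(F^t(p)\) for \(p\in(t\Delta U,\,K-t\Delta U]\).

| \(t\) | arc \(a\) of \(H\) | \(e_v\) | \(\bar e_v\) | \(f\) | \(\bar f\) |
|---|---|---|---|---|---|
| 0 | \(U+\chi_a\) | \(0\) | \(0\) | \(\Delta U\) | \(-\Delta U\) |
| 1 | \(U+\chi_a\) | \(U_v\) | \(-U_v\) | \(0\) | \(0\) |
| 2 | \(\chi_a\) | \(U_v\) | \(0\) | \(0\) | \(0\) |
| 3 | \(\chi_a\) | \(0\) | \(0\) | \(0\) | \(0\) |

Thus \(F^3=\chi\) on an interval of length \(6\Delta U\). Every arc has \(\gamma_a(\chi_a-1)\le\epsilon\) and \(\gamma_a(\chi_a)\ge-\epsilon\). By Lemma 2, the identity \(F^t=\chi\) persists on an interval that loses at most \(2\epsilon\) in length per iteration.

For \(4\le t\le3\Delta U/\epsilon\), the interval at time \(t-1\) is longer than \(\epsilon\). Then (5) is positive at \(x=\chi_a\) for every arc, so BP returns \(x^*+\chi\). Finally, \(3\Delta U/\epsilon\ge\omega L/(9\delta)\). ∎

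*Proof of Theorem 3(b):* Take \(u_a=D\) and \(\gamma_a(x)=x+1/2\), with price \(0\) on the first copy and \(K\) on the second. Then \(\delta=1\) and \(K\le L\le K+4\).

By Lemma 2 and induction, for \(t\ge1\) and \(p\in(tD,K-tD]\), we have \(F_a^t(p)=D\) if \(a^-\) is in the first copy, and \(F_a^t(p)=-D\) otherwise. The induction uses that each arc has at least two predecessors inside the copy containing its tail, and at most one other predecessor. On the bridge directed toward the second copy, (5) at \(x=0\) is therefore at most \(2(t-1)D-K+1/2\). This is negative for \(t\le K/2D\). ∎

*Proof of Theorem 3(c):* Let \(d\) be the degree. Let \(f\) be a nonconstant eigenvector of the adjacency matrix, with eigenvalue \(\xi\in[-d,d]\) and \(\max f-\min f=1\). Take \(\gamma_a(x)=x+1/2\) and \(s=Kf\). Then \(\delta=1\) and \(K\le L\le K+n\).

First run BP with real flows and no capacities, as in [6]. Up to constants, \(M_a^t(x)=z_a^tx+R_tx^2/2\). Here \(R_0=0\), \(R_{t+1}=1+R_t/(d-1)\le2\), and \(z_a^{t+1}\) is the average of \(z_b^t\) over \(b\prec a\). Hence \(z_a^t=K(\alpha_tf(a^+)+\alpha'_tf(a^-))\), where
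\[
(\alpha_0,\alpha_0')=(1,0),\qquad \alpha_{t+1}=-\frac{\alpha'_t}{d-1},\qquad \alpha'_{t+1}=\alpha_t+\frac{\xi\alpha'_t}{d-1}.
\]
The difference \(y_t=\alpha_t-\alpha_t'\) satisfies \(y_0=1\) and \(y_t=\xi y_{t+1}-(d-1)y_{t+2}\). Therefore \(\max(|y_t|,|y_{t+1}|)\ge(2d)^{-t}\). Choose an edge on which \(f\) changes by at least \(1/n\). At time \(t\) or \(t+1\), the real belief on this edge is minimized at distance at least \(K(2d)^{-t}/(3n)\) from \(0\).

The minimizers of a belief are the root values of the optimal flows on its computation tree [2], [3]. This tree has at most \(4d^{t+1}\) edges. Its objective exceeds the real optimum by half the squared distance to a real optimal flow, summed over the edges outside the last layer. That real flow can be rounded to an integral one, moving each coordinate by at most \(1\). Take \(D\ge L\) large enough that the rounded flow is feasible. The integral and real optimal root values then differ by at most \(2d^{(t+1)/2}\). So BP errs at time \(t\) or \(t+1\) whenever \(K(2d)^{-t}>6nd^{(t+1)/2}\), and \(T=\Omega(\log K)\). ∎

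### D. Proof of the Upper Bound

Throughout this subsection \(G\) is aperiodic, and we use the prices of Lemma 1. The proof rests on two lemmas given afterwards, which define the constants \(C_1\), \(C_2\) and \(t_2\). Lemma 3 excludes locking: while \(W^t\) is large, some message has a large flow at the middle price. Lemma 4 shows that such a flow makes \(W^t\) shrink.

*Proof of Theorem 2:* Put \(B=2t_2+\tau+1\) and \(C_3=2C_1C_2\). We claim that if \(D\ge C_3\) and \(W^{j+B}\ge C_3\), then
\[
W^j-W^{j+B}\ge\min(D,W^{j+B})/C_3. \tag{8}
\]
Let \(k=\lfloor\min(D,W^{j+B})/C_1\rfloor\), so that \(k\ge C_2\). Apply Lemma 3 with \(t=j+t_2+1\). It gives a time \(i\in[t,t+\tau]\) and an arc \(b\) with \(|F_b^i(p_0)|>k\), where \(\ell^i+k\le p_0\le h^i-k\). Hence
\[
\sigma_b^i(-k)\ge\ell^i+k\qquad\text{or}\qquad\sigma_b^i(k-1)\le h^i-k.
\]
By Lemma 4 or its mirror image, \(W\) drops by at least \(k/C_2\) between times \(i-t_2\) and \(i+t_2\). Both times lie in \([j,j+B]\), which proves (8).

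Divide time into blocks of length \(B\), and recall that \(W^0\le L\). By (8), at most \(C_3L/D\) blocks end with \(W\ge D\), and at most \(2C_3\log(2+L)\) blocks end with \(C_3\le W<D\). Once \(W<C_3\), Lemma 1 requires at most \(2+nC_3/(2\delta)\) further iterations. The theorem follows with \(C=O(nBC_3)\). ∎

**Lemma 3:** Let \(C_1=200\kappa m\tau^4\Delta^3\). Let \(t\ge0\) and \(k\ge1\) be integers with \(C_1k\le\min(D,W^{t+\tau})\), and let \(p_0=(\ell^{t+\tau}+h^{t+\tau})/2\). Then \(|F_b^i(p_0)|>k\) for some arc \(b\) and some \(i\in[t,t+\tau]\).

*Proof:* Suppose not. Shift all prices so that \(p_0=0\), and put \(w=W^{t+\tau}/2\). Then \(\ell^i\le-w\) and \(h^i\ge w\) for all \(i\le t+\tau\). Set
\[
k_1=10m\tau^2\Delta^2k,\qquad k_2=\tau\Delta k_1,\qquad\lambda=\kappa k_2.
\]
Since \(C_1k=20\tau\lambda\), we have \(w\ge10\tau\lambda\) and \(D>k_2\). We prove by downward induction that
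\[
\|F^j(0)\|_\infty\le k_1\qquad(0\le j\le t+\tau). \tag{9}
\]
This is a contradiction at \(j=0\), because \(M_a^0\) is linear and so \(F_a^0(0)\) is an endpoint of \(I_a\).

The bound (9) holds for \(j\ge t\) by assumption. Fix \(j<t\) and assume it at all later times.

*Step 1: a bound at price \(0\) extends to nearby prices.* Let \(i\le t\), let \(k'\in\{k,k_1\}\), and suppose that \(\|F^{i'}(0)\|_\infty\le k'\) for \(i\le i'<i+\tau\). We claim that
\[
|F_b^i(p)|<\tau\Delta k'\qquad\text{for all }b\text{ and }|p|\le5\tau\lambda. \tag{10}
\]
Suppose that \(F_b^i(5\tau\lambda)\ge\tau\Delta k'\). Take a walk \(b=a_0\prec\dots\prec a_\tau\) to an arc that attains \(h^{i+\tau}\). At nonnegative prices, each of the other predecessors along the walk contributes at least \(-k'\). So (1) and (3) give, by induction on \(r\le\tau\),
\[
F_{a_r}^{i+r}(5\tau\lambda+r\lambda)\ge(\tau-r)\Delta k'.
\]
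At \(r=\tau\) this says \(h^{i+\tau}<6\tau\lambda<w\), which is false. The lower bound is proved in the same way, using \(\ell^{i+\tau}\).

Thus (10) holds with \(k'=k_1\) for \(j<i\le t\), and with \(k'=k\) for \(i=t\).

*Step 2: following individual slopes.* Regard each finite entry \(\sigma_b^i(x)\) as a *particle* on arc \(b\) at time \(i\), whose position is its value. For \(b\prec a\), merging gives this particle an index \(x'\) in the list \(\rho_a^i\), with ties broken arbitrarily. If \(\gamma_a(x')\) is finite, call \(\sigma_a^{i+1}(x')\) its *child* on \(a\). By (2), the child is displaced by \(\gamma_a(x')\). Distinct particles have distinct children.

For \(j\le i<t\), (1), (2) and (10) give
\[
\rho_a^i(k_2-1)\ge4\tau\lambda,\qquad\rho_a^i(-k_2)\le-4\tau\lambda.
\]
So a particle in \((-4\tau\lambda,4\tau\lambda)\) receives an index with \(|x'|<k_2\). It therefore has a child on every successor arc, at distance at most \(\lambda\).

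Call a particle at a time in \([j,t]\) *surviving* if it has a descendant, possibly itself, in \((-4\tau\lambda,4\tau\lambda)\) at time \(t\). We claim that every particle in \([-2\tau\lambda,2\tau\lambda]\) survives.

Start from an arc attaining \(h^t\), and go backwards using (2) and (4). This gives a walk \(b_0\prec\dots\prec b_t\) with \(\rho_{b_{i+1}}^i(-1)\ge w\) for all \(i<t\). A particle below \(w\) that passes to \(b_{i+1}\) at time \(i+1\) has negative index, so it moves down. By symmetry, there is a second walk along which particles above \(-w\) move up.

Now take a particle in \([0,2\tau\lambda]\) at time \(i\). If \(i+\tau>t\), any line of descendants shows that it survives. Otherwise, follow its descendants along a walk that reaches \(b_{i+\tau}\) in \(\tau\) steps. They stay in \([-\tau\lambda,3\tau\lambda]\). If the last one lies above \(2\tau\lambda\), continue along \((b_i)\) until time \(t\) or until the position re-enters \([0,2\tau\lambda]\). Particles in \([-2\tau\lambda,0]\) are treated with the second walk. Repeating this procedure keeps a descendant in \([-3\tau\lambda,3\tau\lambda]\) until time \(t\), which proves the claim.

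*Step 3: few particles ever come near \(0\).* Let \(A_i\) count the surviving particles at time \(i\), and let \(N_i\) count the particles in \([-\lambda,\lambda]\). Then \(A_i\) is nondecreasing and \(N_i\le A_i\). By (10) with \(k'=k\), we have \(A_t\le4m\tau\Delta k\).

If \(i+\tau\le t\), a particle counted by \(N_i\) has descendants on all \(2m\) arcs at time \(i+\tau\). They lie in \([-2\tau\lambda,2\tau\lambda]\), so they survive. Hence \(A_{i+\tau}\ge A_i+N_i\). Telescoping, and bounding each of the last \(\tau\) terms by \(A_t\), we obtain
\[
\sum_{i=j}^{t-1}N_i\le2\tau A_t\le8m\tau^2\Delta k. \tag{11}
\]

*Step 4: reversing time.* Consider a vertex of degree \(d\ge2\), with numbers \(y_b\) of sum \(Y\) on its incoming arcs. Then
\[
\sum_b(Y-y_b)^2=(d-2)Y^2+\sum_by_b^2.
\]
Summing over vertices gives \(\|F^i(0)\|_2\le\|S^i(0)\|_2\). (This is the known fact that the singular values of the non-backtracking matrix are at least \(1\) in such graphs; see [9].)

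For \(j\le i<t\), (1), (3) and (9) give \(S_a^i(-\lambda)\le F_a^{i+1}(0)\le S_a^i(\lambda)\). The value \(S_a^i(0)\) lies in the same range. The length of this range is at most the number of particles in \([-\lambda,\lambda]\) on predecessors of \(a\). Thus \(\|F^{i+1}(0)-S^i(0)\|_1\le\Delta N_i\). With (11),
\[
\|F^j(0)\|_2\le\|F^t(0)\|_2+\Delta\sum_{i=j}^{t-1}N_i\le2mk+8m\tau^2\Delta^2k\le k_1.
\]
This completes the induction. ∎

**Lemma 4:** There are integers \(C_2\) and \(t_2\), depending only on \(G\) and \(\kappa\), with the following property. If \(t>t_2\), \(k\) is an integer in \([C_2,D]\), and \(\sigma_b^t(-k)\ge\ell^t+k\) for some arc \(b\), then
\[
\ell^{t+t_2}\ge\ell^{t-t_2}+k/C_2.
\]
One can take \(C_2=2(2\kappa\Delta)^\tau\) and \(t_2=\tau\). For quadratic costs, both can be taken polynomial in \(m\) and \(\kappa\).

*Proof for general costs:* Shift prices so that \(\ell^t=0\). By (2), consecutive slopes differ by at least \(1\) at positive times. So \(F_a^i(y)\le y\) for all \(i\ge t\) and all integers \(y\ge0\).

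Let \(k_0\in[k/2,k]\) be a multiple of \((2\kappa\Delta)^\tau\), and put \(k_r=k_0/(2\kappa\Delta)^r\). Suppose that an arc \(b'\) has \(F_{b'}^{t+r}(k_r)\le-k_r\), as \(b\) does for \(r=0\). For \(b'\prec a\) and \(y=k_r/\Delta=2\kappa k_{r+1}\),
\[
S_a^{t+r}(y)\le-k_r+(\Delta-2)y\le-k_{r+1}.
\]
By (1) and (3), \(F_a^{t+r+1}(k_{r+1})\le-k_{r+1}\). After \(\tau\) steps this reaches every arc, so \(\ell^{t+\tau}\ge k_\tau\ge k/C_2\).

*Proof for quadratic costs:* Write \(r_a\) for the second difference on the edge of \(a\). Then \(\gamma_a(x)\ge r_ax\) for \(x\ge-D\). We compare BP with its real-valued recursion [6, Proposition 5].

*Resistances.* Define
\[
R_a^0=r_a,\qquad R_a^{i+1}=r_a+\Big(\sum_{b'\prec a}1/R_{b'}^i\Big)^{-1}. \tag{12}
\]
This sequence increases. Going backwards from any arc, one meets an arc with at least two predecessors among the first \(n\) arcs. Hence \(R_a^i\le n\kappa+\frac12\max_{i'<i}\|R^{i'}\|_\infty\), and all values are at most \(\bar R=2n\kappa\).

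Let \(R\) be the limit. If \(R^i\ge\alpha R\) with \(0\le\alpha\le1\), then \(R^{i+1}\ge\alpha R+(1-\alpha)r\). Therefore
\[
R^i\ge(1-\eta_i)R,\qquad\eta_i=(1-1/\bar R)^i.
\]

*Mixing.* Put \(g_a=1/R_a\) and \(\Gamma_a=\sum_{b'\prec a}g_{b'}\). Let \(P\) be the stochastic matrix with \(P(a,b')=g_{b'}/\Gamma_a\) for \(b'\prec a\). Define
\[
\nu_a=\frac{g_{\bar a}\Gamma_a}{g_{\bar a}+\Gamma_a}=\Big(r_a+\frac1{\Gamma_a}+\frac1{\Gamma_{\bar a}}\Big)^{-1}=\nu_{\bar a}\in\Big[\frac1{2\bar R},1\Big].
\]
For \(b'\prec a\), we have \(\nu_aP(a,b')=g_{\bar a}g_{b'}/(g_{\bar a}+\Gamma_a)\ge\theta\), where \(\theta=1/(\Delta\bar R^2)\). The denominator depends only on the vertex \(a^-\). Summing over \(a\) gives \(\nu_{\bar b'}=\nu_{b'}\), so \(\nu\) is stationary. In the norm of \(\ell^2(\nu)\),
\[
\|f\|^2-\|Pf\|^2=\sum_{a,b'}\nu_aP(a,b')\big(f(b')-Pf(a)\big)^2.
\]

Let \(f\) have \(\nu\)-mean zero. Choose \(a_0\) maximizing \(|f|\), an arc \(a_\tau\) with \(f(a_0)P^\tau f(a_\tau)\le0\), and a walk \(a_0\prec\dots\prec a_\tau\). Add the identity above for \(f,Pf,\dots,P^{\tau-1}f\), keeping only the terms on this walk. By Cauchy–Schwarz,
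\[
\|f\|^2-\|P^\tau f\|^2\ge\frac\theta\tau\big(f(a_0)-P^\tau f(a_\tau)\big)^2\ge\frac{\theta}{2m\tau}\|f\|^2.
\]
The normalized stationary probabilities are at least \(1/(4m\bar R)\). Applying the last inequality to centered indicator functions, we find \(t_2=\mathrm{poly}(m,\kappa)\) such that
\[
P^{t_2}(a,b')\ge\frac1{8m\bar R}\ \text{ for all }a,b',\qquad\eta_{t_2}\le\frac1{64m\bar R}. \tag{13}
\]

*Comparison.* Shift prices so that \(\ell^{t-t_2}=0\). Suppose that at a time \(i\ge t-t_2\),
\[
F_a^i(p)\le(p-z_a)/R'_a\qquad\text{for all }a\text{ and }0\le p\le k, \tag{14}
\]
where all \(z_a\le k\), and \(R'\) is an iterate of (12) or its limit. Let \(R''\) be the next iterate. Let \(\bar z_a\) be the average of \(z_{b'}\) over \(b'\prec a\), with weights proportional to \(1/R'_{b'}\). We claim that (14) holds at time \(i+1\) with \(R''_a\) and \(\bar z_a-\bar R\).

To see this, put \(y=(p-\bar z_a)/R''_a\) and \(x=\lceil y\rceil\ge-k\). It suffices to prove \(F_a^{i+1}(p)\le x\), and we may assume \(x<u_a\). The number \(p'=p-r_ay\) is a convex combination of \(p\) and \(\bar z_a\), so \(p-\gamma_a(x)\le p'\le k\). If \(p'\ge0\), summing (14) gives \(S_a^i(p')\le y\). If \(p'<0\), then \(y>0\), and \(S_a^i(p')\le0\) because \(\ell^i\ge0\). In both cases (3) proves the claim.

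At time \(t-t_2\ge1\) we have \(\sigma_a(x)\ge r_ax\) for \(x\ge0\). So (14) holds with \(R^0\) and \(z_a=-\bar R\). Apply the claim \(t_2\) times and use \(R^{t_2}\ge(1-\eta_{t_2})R\). At time \(t\), (14) then holds with \(R\) and \(z_a=-J\), where
\[
J=2\eta_{t_2}k+2(t_2+1)\bar R.
\]
On the given arc \(b\) we may instead take \(z_b=k-J\), since \(F_b^t(p)\le-k\) for \(p\le k\). Apply the claim \(t_2\) more times. By (13), at time \(t+t_2\) the bound (14) holds with
\[
z_a\ge\frac{k}{8m\bar R}-J-t_2\bar R\ge\frac{k}{16m\bar R},
\]
provided \(k\ge C_2:=32m\bar R^2(3t_2+2)\). Hence \(\ell^{t+t_2}\ge k/(16m\bar R)\ge k/C_2\). ∎

## IV. RELATION TO CONTINUOUS NETWORK FLOW

The relaxation in [3] allows real flows and interpolates each cost linearly between consecutive integers.

**Remark 1:** Start BP for this relaxation from the zero messages on the capacity intervals. Infimal convolution merges the same unit-length pieces as before, so each message and belief interpolates its integral counterpart. Theorems 1–3 therefore hold for the relaxation too.

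**Remark 2:** A convergence rate for real-valued quadratic flows, such as those in [6], controls the distance of the estimate from the optimum. Closeness alone does not bound the time to reach the exact integral optimum. In Theorem 1(b), the fourth estimate is feasible and within \(1\) of \(x^*\) on every edge, yet it stays unchanged for \(\Omega(L/\delta)\) iterations. Lemma 3 is what excludes this behavior under the hypotheses of Theorem 2.

## V. CONCLUSION

We have studied how far strong convexity improves the convergence bound of BP for integral network flow. The product \(L/\delta\) remains necessary on every periodic graph, where we determine its leading constant, and on every graph after one unused vertex is added. On aperiodic graphs with bounded second differences and sufficient slack on all edges, it can be replaced by \(\log L+L/D+1/\delta\). Two questions remain. We do not know whether the constant in Theorem 2 can be made polynomial for non-quadratic costs, and we have proved the \(\Omega(\log L)\) lower bound only for regular graphs.
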